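# How Much Slack Can Adaptive Surrogates Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang et al. (2020) optimize a black-box metric by modelling it as an unknown smooth monotone function of $K$ convex surrogates, up to a slack $\bar\epsilon$. When the metric can be evaluated only at actual models, their guarantee needs $\bar\epsilon\ll K^{-9}$. We show that the threshold for polynomially many evaluations is $1/K$, up to logarithmic factors. Above it, a fixed accuracy costs $\exp(\tilde\Theta(K\bar\epsilon))$ evaluations. The lower bound holds even for strongly convex functions with condition number 4, for which earlier lower bounds begin at slack $K^{-1/2}$. The matching upper bound allows the unknown function to be non-convex, needs no conditioning assumption on the surrogates, and is independent of the number of model parameters.

## 1 Introduction

We study the training of a model $\theta$ for a metric $M$ that can only be evaluated. Jiang et al. (2020) write
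$$M(\theta)=\psi(\ell_1(\theta),\dots,\ell_K(\theta))+\epsilon(\theta),\qquad |\epsilon(\theta)|\le\bar\epsilon,$$
where the surrogates $\ell_k$ are known and convex, and the link $\psi$ is unknown, smooth and monotone. They then run projected gradient descent on the $K$ surrogate values. A few surrogates rarely describe a metric exactly, so the reach of this approach depends on how much slack it tolerates.

They give two ways to probe $M$. Finite differences assume that any perturbation of the surrogate values can be produced by editing the model's scores. The resulting squared gradient error is $O(K^2\bar\epsilon)$. Linear interpolation perturbs only the parameters, so it also applies to validation metrics, and it is the method used in their experiments. Its error is $\tilde O(K^3\bar\epsilon^{1/3})$, under a conditioning assumption.

One might expect both requirements to improve to $\bar\epsilon\ll K^{-1/2}$. This is the threshold for smooth convex optimization over a $K$-dimensional ball, and also for linear links with arbitrary features. We show that when only models can be evaluated, no method comes close to it. Our results are:

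1. **A lower bound.** Constant accuracy requires $K^{-1}\exp(K\bar\epsilon/\log^4K)$ evaluations, even for a smooth, strongly convex link and at most $K^2$ parameters.
2. **A matching upper bound.** For every fixed accuracy and sufficiently small $\bar\epsilon$, $K^{O(1+K\bar\epsilon)}$ evaluations suffice for all smooth monotone links.
3. **A separation between the two kinds of probe.** At slack $K^{-0.6}$, for example, perturbing surrogate values takes polynomially many evaluations, while perturbing parameters takes $\exp(\tilde\Omega(K^{0.4}))$.

## 2 Related Work

Singer and Vondrák (2015) proved lower bounds for convex optimization with bounded adversarial errors in the function values. For accuracy $\delta$ in dimension $K$, Belloni et al. (2015) tolerate errors of order $\delta/K$. Li and Risteski (2016) identify the threshold $\max\{\delta^2/\sqrt K,\delta/K\}$ for Lipschitz convex functions on a ball, up to logarithms.

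Closest to our lower bound is the work of Pasechnyuk-Vilensky et al. (2026), who obtain the threshold $\tilde\Theta(\delta/\sqrt K)$ for well-conditioned smooth strongly convex functions on a ball. Loginov et al. (2026) find the same power of $K$ under higher-order operator-norm smoothness. At fixed accuracy, these sharp thresholds are all of order $K^{-1/2}$. Our instances are hard at slack $\tilde O(1/K)$.

For linear links, our problem is a misspecified linear bandit. Building on Du et al. (2020), Lattimore et al. (2020) prove a lower bound of $\exp(\Omega(K\bar\epsilon^2/\delta^2))$ queries. They also attain error $O(\sqrt K\bar\epsilon)$ with $\tilde O(K)$ queries. We start from their nearly orthogonal vectors, and use a nonlinear link to replace $\bar\epsilon^2$ by $\bar\epsilon$ in the exponent.

These algorithms do not give our upper bound. In surrogate space, the points that can be evaluated need not form a convex set. In parameter space, the tolerance of Belloni et al. depends on the number of parameters. Their guarantee also requires convexity.

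We borrow several tools. Our sketch uses the expander argument of Berinde et al. (2008), and it discards saturated measurements as in Laska et al. (2011). Our interpolation lemma combines the regularization idea of Lasry and Lions (1986) with the conjugation used by Taylor et al. (2017). The algorithm uses elimination, truncated importance sampling, and the information inequality behind direct-sum arguments (Bar-Yossef et al., 2004).

## 3 Problem Setup and High-level Approach

### 3.1 Instances and Stationarity

We set the boundedness, Lipschitz and smoothness constants $G,L,\beta$ of Jiang et al. to 1. Since a bounded convex function on all of $\mathbb R^d$ is constant, we use a compact convex parameter set $\Theta\subset\mathbb R^d$. Let $B_+=\{u\in\mathbb R^K_+:\|u\|\le1\}$. An *instance* consists of:

- a continuous map $\ell:\Theta\to B_+$ with convex coordinates;
- a coordinatewise non-decreasing, 1-Lipschitz, 1-smooth link $\psi:\mathbb R^K\to\mathbb R$;
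- a metric $M:\Theta\to\mathbb R$ with $|M-\psi\circ\ell|\le\bar\epsilon$.

A learner knows $\Theta$, $\ell$ and $\bar\epsilon$. It may randomize and compute without limit. A *query* is an evaluation of $M$ at a model $\theta\in\Theta$.

The set $\mathcal U=\ell(\Theta)+\mathbb R^K_+$ is closed and convex. We measure stationarity by the norm of the gradient mapping,
$$P(\theta)=\|u-\Pi_{\mathcal U}(u-\nabla\psi(u))\|,\qquad u=\ell(\theta).$$
Jiang et al. bound this quantity in their Appendix A.3.1 and derive their main theorem from that bound. With linear interpolation, their error floor for $P$ is $\tilde O((K^9\bar\epsilon)^{1/12})$.

**Observation 1.** For all $\theta,\theta'\in\Theta$, we have $\langle\nabla\psi(\ell(\theta)),\ell(\theta)-\ell(\theta')\rangle\le3P(\theta)$. If $\psi$ is convex, it follows that $\psi(\ell(\theta))-\psi(\ell(\theta'))\le 3P(\theta)$ and $M(\theta)-\inf M\le3P(\theta)+2\bar\epsilon$.

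### 3.2 High-level Approach

For the lower bound, a model is a mixture $\sum_i a_iw_i$ of nearly orthogonal vectors, and the metric rewards correlation with a hidden $w_j$. A model with $a_j=0$ still leaks the number $\sum_{i\ne j}a_i\langle w_j,w_i\rangle$. The *light* weights, those of size $\tilde O(1/K)$, typically leak only $\tilde O(1/K)$ in total. The *heavy* weights can leak $K^{-1/2}$.

We add hinge surrogates that record the heavy weights. Their leak then becomes a $\tilde O(K^{-1/2})$-Lipschitz function of $\ell(\theta)$. A smooth convex monotone link can absorb a $\lambda$-Lipschitz correction with error $\lambda^2$, so this leak can be cancelled to within $\tilde O(1/K)$.

For the upper bound, we use the fact that $K$ rounded surrogate values hold only $\tilde O(K)$ bits. In an average of many more candidate models than that, a typical candidate cannot be identified from the surrogate values. One pool of queries can therefore test exponentially many candidates at once.

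## 4 Hard Surrogates

Fix a budget $Q\ge1$ and $K\ge2$. We assume that
$$\epsilon_Q:=\frac{\log^4K\,\log(KQ)}{K}$$
is below a sufficiently small absolute constant, which forces $K$ to be large. Set
$$N=10K(Q+1),\quad \Lambda=\lceil\log_2K\rceil,\quad \eta=\frac1{40\Lambda},\quad b=\Big\lceil\frac{\log(4N)}{\eta}\Big\rceil,\quad k_0=\lfloor K/4\rfloor .$$
Let $n$ be the largest power of two with $9600\Lambda bn\le K$. Then $1/n=O(\epsilon_Q)$. A *level* is a number $m\in\{1,2,4,\dots,2n\}$, so there are at most $\Lambda$ levels. Put $B_m=600\Lambda mb$.

**Lemma 1 (Random ingredients).** The following objects exist.

1. A matrix $W$ with columns $w_1,\dots,w_N\in\{\pm k_0^{-1/2}\}^{k_0}$ such that $|\langle w_i,w_j\rangle|\le\mu:=\sqrt{6\log N/k_0}$ for $i\ne j$, and $\|Wv\|\le2\|v\|$ for all $n$-sparse $v$.
2. A matrix $Z$ with $\lceil6n^2\log N\rceil$ rows and unit columns $z_1,\dots,z_N$ such that $|\langle z_i,z_j\rangle|\le1/n$ for $i\ne j$.
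3. For each level $m$, sets $\Gamma_m(i)\subset[B_m]$ of size $b$, for $i\in[N]$, whose unions satisfy $|\Gamma_m(A)|\ge(1-\eta)b|A|$ whenever $|A|\le2m$.

Define the sketch $S_m:\mathbb R^N\to\mathbb R^{B_m}$ by $(S_mv)_k=\frac1b\sum_{i:\,k\in\Gamma_m(i)}v_i$.

### 4.1 Recording the Heavy Weights

The parameter set is the polytope
$$\Theta=\Big\{\theta=(y,x,(p_m)_m)=(Za,Wa,(S_ma)_m)\;:\;a\ge0,\ \textstyle\sum_ia_i=1\Big\}.$$
Define the convex functions $h_i(\theta)=(\langle z_i,y\rangle-2/n)_+$. Every $a$ representing $\theta$ satisfies $|\langle z_i,y\rangle-a_i|\le1/n$, so
$$a_i-3/n\le h_i(\theta)\le(a_i-1/n)_+. \tag{1}$$
In particular, $h(\theta)$ is $n$-sparse and $0\le h(\theta)\le a$.

Let $e=k_0^{-1/2}\mathbf 1$ and $\tau_m=16/(mb)$. The surrogates are the coordinates of
$$\ell^0=\tfrac14(e+x,\;e-x),\qquad 
\ell^m=\frac{(\mathbf 1-p_m/\tau_m)_+}{4\sqrt{\Lambda B_m}},\qquad
\tilde\ell^m=\frac{\big(\mathbf 1-(p_m-S_mh(\theta))/\tau_m\big)_+}{4\sqrt{\Lambda B_m}} .$$
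They are non-negative, piecewise linear and convex, because $S_m$ has non-negative entries. Since $\sum_mB_m\le K/4$, there are at most $K$ of them, and we pad with zeros. The number of parameters is at most $\lceil 6n^2\log N\rceil+K/2\le K^2$. Finally, $0\le p_m-S_mh\le p_m$ and $\|x\|\le1$ give
$$1/8\le\|\ell(\theta)\|^2\le3/8. \tag{2}$$

**Lemma 2 (Stable decoding).** For all $\theta,\theta'\in\Theta$,
$$\|h(\theta)-h(\theta')\|_1\le O(\Lambda^2)\,\|\ell(\theta)-\ell(\theta')\|_2 .$$

A learner can saturate the hinges belonging to some heavy weights at one level. The proof shows that every such weight is recorded at a coarser level.

**Remark 1 (Why the surrogates must be nonlinear).** Lemma 2 bounds an $L_1$ distance by an $L_2$ distance, and no affine map into $B_+$ could satisfy it. Two random averages of about $n/10$ vertices have heavy parts at $L_1$ distance $\Omega(1)$, but their affine images are typically within $O(n^{-1/2})$ of each other.

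### 4.2 Absorbing a Correction into the Link

**Lemma 3 (Monotone convex interpolation).** Let $V\subset B_+$ be compact and non-empty, and let $q:V\to\mathbb R$ be $\lambda$-Lipschitz. There is a convex, monotone, 1-Lipschitz, 2-smooth function $\varphi:\mathbb R^K\to\mathbb R$ with
$$0\le\varphi(u)-\tfrac12\|u\|^2-q(u)\le\lambda^2\qquad\text{for all }u\in V.$$

The correction we need is
$$q_j(\theta)=\sum_{i\ne j}\langle w_j,w_i\rangle h_i(\theta).$$
By Lemma 2, it is a $\lambda$-Lipschitz function of $\ell(\theta)$ with $\lambda=O(\mu\Lambda^2)$. Hence $\lambda^2=O(\epsilon_Q)$.

Let $\varphi_j$ be the function that Lemma 3 gives for $q_j$ on $\ell(\Theta)$. Let $\varphi_0$ be the one it gives for $q=0$ on $B_+$, so that $\varphi_0=\frac12\|\cdot\|^2$ there. Writing $u^0$ for the first block of $u$, define
$$\Psi_j(u)=2\big\langle(e-w_j,\;e+w_j),\,u^0\big\rangle+\varphi_j(u)+\varphi_0(u). \tag{3}$$
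This function is convex, monotone, 6-Lipschitz and 4-smooth. It is also 1-strongly convex on $B_+$. Our hard links are multiples of the $\Psi_j$.

### 4.3 Lower Bound

**Theorem 4 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $\bar\epsilon>0$ and $\epsilon_Q\le c$. For every learner making at most $Q$ queries, there is an instance on the surrogates above for which its output $\hat\theta$ satisfies
$$\min\big\{P(\hat\theta),\;M(\hat\theta)-\inf M\big\}\ \ge\ c\,\min\Big\{1,\ \frac{K\bar\epsilon}{\log^4K\,\log(KQ)}\Big\}$$
with probability at least $9/10$. In this instance $M$ takes values in $[0,1]$, and $\psi$ is convex with condition number at most 4 on $B_+$.

**Remark 2 (Choice of decomposition).** A metric can be split into a link and a slack in many ways. The bound on $M(\hat\theta)-\inf M$ does not depend on this choice.

## 5 A Matching Algorithm

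Fix a target $\delta\in(0,1/2]$. For large absolute constants $C_0$ and $C_1$, assume $\bar\epsilon\le\delta^6/C_1$ and set
$$\rho=\frac\delta{20},\quad H=C_0K\log\frac K\delta,\quad \sigma=\max\Big\{1,\frac{C_1H\bar\epsilon}{\delta^6}\Big\},\quad T=\Big\lceil\frac{6400H}{\sigma\rho^2}\Big\rceil,\quad\gamma=\frac{\rho^4}T,\quad R=e^{\sigma+1}.$$
Since $\sigma\le H$, we have $\gamma\ge\sigma\rho^6/(6401H)$. The constants can therefore be chosen so that
$$\bar\epsilon\le\gamma/200\qquad\text{and}\qquad(1+400/\gamma)^K\le e^H. \tag{4}$$

We work with the regularized link $\phi(u)=\psi(u)+\frac\delta4\|u\|^2$ and the corresponding metric $\tilde M=M+\frac\delta4\|\ell\|^2$. Fix a $\gamma/200$-net $\mathcal N\subset\ell(\Theta)$ of size at most $e^H$, together with a model realizing each net point.

### 5.1 Averaging Candidate Models

A phase of the algorithm starts from a model $\theta_0$, with $u_0=\ell(\theta_0)$. Its *candidates* form a $\rho^2/2$-net inside $\{v\in\mathcal U:\|v-u_0\|\le\rho\}$, of size at most $(1+4/\rho)^K\le e^H$. For each candidate $v$, fix a model $\theta_v$ with $\ell(\theta_v)\le v$.

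For a list $X=(v_1,\dots,v_t)$ of $t\le T$ candidates, define
$$\theta_X=\frac{\omega\theta_0+\sum_i\theta_{v_i}}{\omega+t},\qquad\omega=T/\rho^2 .$$
Let $\mathsf C(X)$ be the point of $\mathcal N$ nearest to $\ell(\theta_X)$, with ties broken by a fixed rule. Let $Y(X)$ be the value of $\tilde M$ at the model realizing $\mathsf C(X)$, minus $\tilde M(\theta_0)$. Thus $Y(X)$ costs one query and depends only on $\mathsf C(X)$.

Call $X$ *low* if $Y(X)<-\rho^4/10$. We write $X+v$ for the list with $v$ appended.

**Lemma 5 (Effect of one candidate).** For every list $X$ of length less than $T$ that is not low, and every candidate $v$,
$$Y(X+v)-Y(X)\le4.5\gamma/\rho.$$
If $P(\theta_0)>\delta$, there is a single candidate $v^*$ with $Y(X+v^*)-Y(X)\le-\gamma$ for all such $X$.

### 5.2 Testing All Candidates at Once

Let $\mathcal A$ be the set of surviving candidates. Draw $t$ uniformly from $\{0,\dots,T-1\}$. Then draw $X\in\mathcal A^t$ and $V\in\mathcal A$ uniformly and independently. For $v\in\mathcal A$, define
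$$L_t(v,u)=\frac{\Pr[\mathsf C(X+v)=u\mid t]}{\Pr[\mathsf C(X+V)=u\mid t]}$$
wherever the denominator is positive. Computing this ratio requires no queries. Say that $v$ is *exposed* at $X$ if $L_t(v,\mathsf C(X+v))>R$.

**Lemma 6 (Few candidates are exposed).** $\Pr[V\text{ is exposed at }X]\le\rho/40$.

Define the score $s(v)$ as the expectation of $Y(X+v)-Y(X)$, with this difference replaced by $-\gamma$ whenever $v$ is exposed at $X$. Write $L=L_t(v,\mathsf C(X+V))$. By a change of measure,
$$Y(X+V)\,L\,\mathbb 1\{L\le R\}-Y(X)\,\mathbb 1\{v\text{ not exposed at }X\}-\gamma\,\mathbb 1\{v\text{ exposed at }X\} \tag{5}$$
is an unbiased estimate of $s(v)$. The same two queries serve every $v$.

**Algorithm 1: Elimination by averaging (one phase, from $\theta_0$)**

1. Query $\theta_0$, and let $\mathcal A$ contain all candidates.
2. For $\lceil31H/\rho\rceil$ rounds, or until $\mathcal A$ is empty:
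   - Draw $D=\lceil2500R^2H/\gamma^2\rceil$ independent triples $(t,X,V)$. Query $Y(X)$ and $Y(X+V)$ for each.
   - If one of these lists is low, start a new phase from the model queried for it.
   - Otherwise, remove every $v$ for which the average of (5) exceeds $-3\gamma/4$.
3. Return $\theta_0$.

**Theorem 7 (Upper bound).** If $\bar\epsilon\le\delta^6/C_1$, then on every instance and from any starting model, Algorithm 1 makes at most
$$(K/\delta)^{O(1+K\bar\epsilon/\delta^6)}$$
queries. With probability at least $9/10$, it returns a model $\hat\theta$ with $P(\hat\theta)\le\delta$.

**Corollary 8 (Query complexity).** Fix a sufficiently small $\delta>0$, and let $K\ge2$ and $\bar\epsilon\le\delta^6/C_1$. Let $Q^*\ge1$ be the least budget that guarantees $P\le\delta$ with probability $2/3$ on all instances. Then
$$K^{-1}\exp\big(K\bar\epsilon/\log^4K\big)\ \le\ Q^*\ \le\ K^{O_\delta(1+K\bar\epsilon)} .$$

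The left inequality holds because any smaller budget has $\epsilon_Q\le\bar\epsilon$, so Theorem 4 applies.

### 5.3 Comparison with Score Perturbations

The finite-difference method of Jiang et al. assumes that arbitrary shifts of the surrogate values can be realized. A standard bias calculation shows that this stronger access avoids Theorem 4.

**Lemma 9 (Finite differences).** Suppose a query may name any $u\in\mathbb R^K$ and returns $\psi(u)+\epsilon(u)$, where $\epsilon$ is measurable and $|\epsilon|\le\bar\epsilon\in(0,1]$. Run $I$ steps of surrogate projected gradient descent with unit step size, using $m$ Gaussian perturbations of variance $\bar\epsilon/\sqrt K$ per step. A uniformly chosen iterate satisfies
$$\mathbf E[P^2]=O\big(1/I+K^2/m+\sqrt K\bar\epsilon\big).$$

## 6 Discussion

When only models can be evaluated, the slack requirement of Jiang et al. can be improved from $K^{-9}$ to $K^{-1}$ and, up to logarithms, no further. Assuming a smooth and strongly convex link does not move this threshold. Access to arbitrary surrogate values does.

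Our bounds match in $K$ and $\bar\epsilon$ at fixed accuracy, up to logarithms in the exponent. They do not settle the dependence on the accuracy: with polynomially many queries, the best attainable $P$ lies between $\tilde\Omega(K\bar\epsilon)$ and $O((K\bar\epsilon)^{1/6})$ for small $K\bar\epsilon$. Algorithm 1 also uses exponential computation. Whether an efficient method reaches the same threshold remains open.

## References

- Baraniuk, Davenport, DeVore and Wakin (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*.
- Bar-Yossef, Jayram, Kumar and Sivakumar (2004). An information statistics approach to data stream and communication complexity. *JCSS*.
- Belloni, Liang, Narayanan and Rakhlin (2015). Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*.
- Berinde, Gilbert, Indyk, Karloff and Strauss (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*.
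- Du, Kakade, Wang and Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Jiang, Adigun, Narasimhan, Milani Fard and Gupta (2020). Optimizing black-box metrics with adaptive surrogates. *ICML*.
- Laska, Boufounos, Davenport and Baraniuk (2011). Democracy in action: quantization, saturation, and compressive sensing. *ACHA*.
- Lasry and Lions (1986). A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*.
- Lattimore, Szepesvári and Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Li and Risteski (2016). Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*.
- Loginov, Dvinskikh, Tupitsa, Osmanov, Dorn and Gasnikov (2026). Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.
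- Pasechnyuk-Vilensky, Pavlov, Takáč and Gasnikov (2026). Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371, revised version.
- Singer and Vondrák (2015). Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*.
- Taylor, Hendrickx and Glineur (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*.

## Appendix A: Proofs for Lemmas and Theorems

**Notation.** Unmarked norms are Euclidean and unmarked logarithms are natural. Inequalities between vectors and the operation $(\cdot)_+$ act coordinatewise. The restriction of $v$ to a set $A$ is $v_A$.

### A.1 Proof of Observation 1

Let $u=\ell(\theta)$, $g=\nabla\psi(u)$ and $p=u-\Pi_{\mathcal U}(u-g)$. The optimality condition for the projection is $\langle p-g,\,v-u+p\rangle\le0$ for all $v\in\mathcal U$. Equivalently,
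$$\langle g,u-v\rangle\le\langle g,p\rangle+\langle p,u-v\rangle-\|p\|^2. \tag{6}$$
For $v=\ell(\theta')$, the right side is at most $3\|p\|$. The remaining claims follow from the gradient inequality for convex $\psi$. ∎

### A.2 Proof of Lemma 1

Take $W$ and $Z$ to have independent random signs, scaled to give unit columns. By Hoeffding's inequality, each inner-product bound fails with probability at most $2N^{-3}$. For each matrix, all these bounds therefore hold with probability at least $1-1/N$.

We also use Theorem 5.2 of Baraniuk et al. (2008) in the following form. There are absolute constants $c_1,c_2>0$ such that, if $n\log N\le c_1k_0$, then $\|Wv\|\le2\|v\|$ for all $n$-sparse $v$ with probability at least $1-2e^{-c_2k_0}$. Our $n$ meets this condition for large $K$. This proves parts 1 and 2.

For part 3, split $[B_m]$ into $b$ blocks of size $15m/\eta$. Let each $i$ choose one uniform element from each block, independently. Fix a set $A$ of size $r\le2m$ and reveal its $rb$ choices in turn. Each repeats an earlier choice with conditional probability at most $2\eta/15\le\eta/e^2$. With $t=\lceil\eta rb\rceil$, the probability of at least $t$ repeats is at most
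$$\binom{rb}{t}(\eta/e^2)^t\le e^{-t}\le(4N)^{-r}.$$
Summing over all $A$ gives at most $1/3$, so suitable sets exist at each level. ∎

### A.3 Proof of Lemma 2

We first show that the sketches survive arbitrary erasures.

**Lemma 10 (Decoding with erasures).** Let $v\in\mathbb R^N$ be $2n$-sparse, and let $E_m\subset[B_m]$ satisfy $|E_m|\le mb/8$ at every level. Then
$$\|v\|_1\le4\sum_m\|(S_mv)_{E_m^c}\|_1 .$$

*Proof.* Call $i$ *masked at level $m$* if more than half of $\Gamma_m(i)$ lies in $E_m$. Any set of $r\le2m$ masked indices satisfies $(1-\eta)br\le mb/8+br/2$, which forces $r\le m/2$. So at most $m/2$ indices are masked at level $m$.

Put $A_{2n}=\operatorname{supp}v$, and let $A_{m/2}$ consist of the members of $A_m$ that are masked at level $m$. Then $|A_m|\le m$ and $A_{1/2}=\emptyset$. The sets $A_m\setminus A_{m/2}$ therefore partition the support of $v$.

Fix a level, and write $A=A_m$ and $\Gamma=\Gamma_m$. Order the indices so that $|v_1|\ge|v_2|\ge\cdots$. An *edge* is a pair $(i,k)$ with $k\in\Gamma(i)$. It is a *collision* if $k\in\Gamma(A)$ and $k\in\Gamma(i')$ for some $i'<i$. Let $c_i$ count the collisions at $i$. We claim that
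$$\textstyle\sum_{i\le t}c_i\le5\eta bt\qquad\text{for all }t. \tag{7}$$

For $t\le m$, the sum is at most $bt-|\Gamma([t])|\le\eta bt$.

For $t>m$, the sum is at most $b|A|-|\Gamma(A)|\le\eta bm$, plus the number of edges from $[t]\setminus A$ into $\Gamma(A)$. Split $[t]\setminus A$ into at most $2t/m$ groups of size at most $m$. Each group $J$ sends at most
$$b|A\cup J|-|\Gamma(A\cup J)|\le2\eta bm$$
edges into $\Gamma(A)$. The total is at most $\eta bm+4\eta bt$, which proves (7).

Summation by parts turns (7) into $\sum_ic_i|v_i|\le5\eta b\|v\|_1$. For each $k\in\Gamma(A)$, the triangle inequality gives
$$b|(S_mv)_k|\ge\sum_{i:\,k\in\Gamma(i)}|v_i|-2\sum_{i:\,(i,k)\text{ is a collision}}|v_i| .$$
Sum this over $k\in\Gamma(A)\setminus E_m$. Every unmasked member of $A$ appears at least $b/2$ times in the first term, so
$$\|(S_mv)_{E_m^c}\|_1\ge\tfrac12\|v_{A_m\setminus A_{m/2}}\|_1-10\eta\|v\|_1 .$$
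Summing over levels and using $10\eta\Lambda=1/4$ finishes the proof. ∎

*Proof of Lemma 2.* Let $v=h(\theta)-h(\theta')$, which is $2n$-sparse by (1). Let $E_m$ be the set of coordinates where $p_m(\theta)$ or $p_m(\theta')$ exceeds $\tau_m$. Both are probability vectors, so $|E_m|\le2/\tau_m=mb/8$.

Outside $E_m$, neither hinge clips at either model. On those coordinates,
$$S_mh=4\tau_m\sqrt{\Lambda B_m}\,(\tilde\ell^m-\ell^m).$$
Let $\Delta_m\in\mathbb R^{2B_m}$ be the change in $(\ell^m,\tilde\ell^m)$ between the two models. Since $\tau_mB_m=9600\Lambda$,
$$\|(S_mv)_{E_m^c}\|_1\le4\tau_m\sqrt{\Lambda B_m}\,\sqrt{2B_m}\,\|\Delta_m\|=O(\Lambda^{3/2})\|\Delta_m\| .$$
Now apply Lemma 10 and $\sum_m\|\Delta_m\|\le\sqrt\Lambda\,\|\ell(\theta)-\ell(\theta')\|$. ∎

### A.4 Proof of Lemma 3

Let $\xi$ range over finitely supported random vectors in $V$, and define
$$\varphi(u)=\sup_\xi\Big\{\langle\mathbf E\xi,u\rangle-\tfrac14\|\mathbf E\xi\|^2-\tfrac14\mathbf E\|\xi\|^2+\mathbf Eq(\xi)\Big\}.$$
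This is a finite-valued supremum of affine functions with slopes in $B_+$. It is therefore convex, monotone and 1-Lipschitz.

It is also the conjugate of
$$g\mapsto\tfrac14\|g\|^2+\inf_{\xi:\,\mathbf E\xi=g}\mathbf E\big[\tfrac14\|\xi\|^2-q(\xi)\big].$$
The infimum is bounded below, and it is convex in $g$ because distributions can be mixed. So $\varphi$ is the conjugate of a $\frac12$-strongly convex function, and hence is 2-smooth.

Completing squares gives
$$\varphi(u)-\tfrac12\|u\|^2=\sup_\xi\Big\{\mathbf E\big[q(\xi)-\tfrac14\|\xi-u\|^2\big]-\tfrac14\|\mathbf E\xi-u\|^2\Big\}.$$
For $u\in V$, the choice $\xi=u$ gives the lower bound $q(u)$. The upper bound $q(u)+\lambda^2$ follows from $\lambda r-r^2/4\le\lambda^2$. ∎

### A.5 Proof of Theorem 4

**The value of the link.** Let $f(\theta)=1+\|\ell(\theta)\|^2$ and $\bar x=x-Wh(\theta)$. The linear term in (3) equals $1-\langle w_j,x\rangle$ at $\ell(\theta)$. Hence, for some $r_j(\theta)\in[0,\lambda^2]$,
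$$\begin{aligned}\Psi_j(\ell(\theta))&=f(\theta)-\langle w_j,x\rangle+q_j(\theta)+r_j(\theta)\\&=f(\theta)-h_j(\theta)-\langle w_j,\bar x\rangle+r_j(\theta).\end{aligned} \tag{8}$$
Put $\epsilon_0=16/n+\lambda^2=O(\epsilon_Q)$. Taking $c$ small ensures that $\epsilon_0\le1/8$ and $\mu\le1/8$. Since $|q_j|\le\mu$, equations (2) and (8) show that $\Psi_j\circ\ell$ takes values in $[0,3]$.

**Each model reveals few indices.** By (1), the vector $a-h$ has entries in $[0,3/n]$ and total mass at most 1. Sort its entries in decreasing order and cut them into blocks of size $n$. The first block has norm at most $3/\sqrt n$. Each later block has norm at most $n^{-1/2}$ times the mass of the preceding block. Lemma 1 then gives
$$\|\bar x\|=\|W(a-h)\|\le8/\sqrt n .$$
Define
$$J(\theta)=\{j:\ h_j(\theta)>0\ \text{ or }\ |\langle w_j,\bar x\rangle|>16/n\}.$$
If $n$ indices met the second condition, the corresponding submatrix $W'$ would satisfy $\|W'^\top\bar x\|>16/\sqrt n\ge2\|\bar x\|$. This contradicts Lemma 1. Thus $|J(\theta)|\le2n\le K$. Moreover, by (8),
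$$|\Psi_j(\ell(\theta))-f(\theta)|\le\epsilon_0\qquad\text{whenever }j\notin J(\theta). \tag{9}$$

**The instances.** Let $\alpha=\min\{1/6,\bar\epsilon/\epsilon_0\}$ and $\psi_j=\alpha\Psi_j$. Define
$$M_j(\theta)=\begin{cases}\alpha f(\theta)&\text{if }j\notin J(\theta),\\ \psi_j(\ell(\theta))&\text{if }j\in J(\theta).\end{cases}$$
By (9) and the properties of (3), each pair $(\psi_j,M_j)$ is an instance of the stated kind.

Let $\theta_j$ be the model with all its weight on $j$. There $\langle w_j,x\rangle=1$, $q_j=0$ and $h_j>0$. Therefore
$$M_j(\theta_j)=\psi_j(\ell(\theta_j))\le\alpha(3/8+\lambda^2)\le\alpha/2.$$
In contrast, if $j\notin J(\theta)$, then $M_j(\theta)\ge\alpha$ and $\psi_j(\ell(\theta))\ge7\alpha/8$. Such a model has excess metric at least $\alpha/2$. By Observation 1, it also has $P(\theta)\ge\alpha/8$.

**Hiding the index.** Fix the learner's random seed and answer its queries with $\alpha f$. The sets $J(\cdot)$ at its queries and its output cover at most $K(Q+1)=N/10$ indices. For every other $j$, the run on $M_j$ is identical, and it ends at a model $\hat\theta$ with $j\notin J(\hat\theta)$.

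Averaging over seeds, some fixed $j$ has this outcome with probability at least $9/10$. Since $\alpha=\Omega(\min\{1,\bar\epsilon/\epsilon_Q\})$, the theorem follows. ∎

### A.6 Proof of Lemma 5

The function $\phi$ is 2-smooth, and it is 2-Lipschitz on the ball of radius 2. Since $\delta/4=5\rho$, it also satisfies
$$\phi(u)-\phi(u')\ge5\rho\|u-u'\|^2\qquad\text{for }0\le u'\le u. \tag{10}$$
Write $u_X=\ell(\theta_X)$. By (4) and the choice of $\mathcal N$,
$$|Y(X)-(\phi(u_X)-\phi(u_0))|\le\gamma/50. \tag{11}$$

We first show that $u_X$ stays near $u_0$. By convexity of $\ell$,
$$u_X\le\bar u:=\frac{\omega u_0+\sum_iv_i}{\omega+t},\qquad\text{and}\qquad\|\bar u-u_0\|\le\rho^3 .$$
As $X$ is not low, (11) gives $\phi(u_X)\ge\phi(u_0)-\rho^3$. Then (10) gives $5\rho\|\bar u-u_X\|^2\le3\rho^3$. Hence $\|u_X-u_0\|\le\sqrt{3/5}\,\rho+\rho^3\le\rho$, and every candidate $v$ has $\|v-u_X\|\le2\rho$.

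Let $\alpha=1/(\omega+t+1)$, which lies in $[2/(3\omega),1/\omega]$. We have $\theta_{X+v}=(1-\alpha)\theta_X+\alpha\theta_v$. Convexity of $\ell$ and monotonicity of $\phi$ on $\mathbb R^K_+$ give
$$\phi(u_{X+v})\le\phi\big(u_X+\alpha(v-u_X)\big). \tag{12}$$
The right side is at most $\phi(u_X)+4\rho\alpha\le\phi(u_X)+4\gamma/\rho$. With (11), this proves the first claim.

Now suppose $P(\theta_0)>\delta$. Define $g$ and $p$ at $u_0$ as in A.1. Taking $v=u_0$ in (6) gives $\langle g,p\rangle\ge\|p\|^2$. Since $\rho<\|p\|$, the point $u_0-\rho p/\|p\|$ lies in $\mathcal U$. By smoothness, its $\phi$-value is at most
$$\phi(u_0)-\rho\delta+\rho\delta/2+\rho^2=\phi(u_0)-9\rho^2 .$$
The nearest candidate $v^*$ therefore has $\phi(v^*)\le\phi(u_0)-8\rho^2$.

Because $\phi+\|\cdot\|^2$ is convex, (12) yields
$$\begin{aligned}\phi(u_{X+v^*})-\phi(u_X)&\le\alpha\big(\phi(v^*)-\phi(u_X)+\|v^*-u_X\|^2\big)\\&\le\alpha(-8\rho^2+\rho^3+4\rho^2)\le-2\gamma .\end{aligned}$$
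Applying (11) proves the second claim. ∎

### A.7 Proof of Lemma 6

Condition on $t$. The point $\mathsf C=\mathsf C(X+V)$ is a symmetric function of $t+1$ independent, identically distributed candidates, and its entropy is at most $H$. By independence, the mutual informations between $\mathsf C$ and these candidates sum to at most $H$. By symmetry they are equal, so $I(V;\mathsf C)\le H/(t+1)$.

Let $\mathbf E_\otimes$ denote expectation under the product of the marginals of $V$ and $\mathsf C$. Their joint law has density $L=L_t(V,\mathsf C)$ with respect to this product. The function $L\log L-L+1$ is non-negative, and it is at least $\sigma L$ when $L>R$. Hence
$$I(V;\mathsf C)=\mathbf E_\otimes[L\log L-L+1]\ge\sigma\,\mathbf E_\otimes[L\,\mathbb 1\{L>R\}]=\sigma\Pr[V\text{ is exposed}\mid t].$$
Averaging over $t$ and using $\min\{1,r\}\le\sqrt r$, the probability of exposure is at most $2\sqrt{H/(\sigma T)}\le\rho/40$. ∎

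### A.8 Proof of Theorem 7

**Number of queries.** The set $B_+$ has diameter at most $\sqrt2$, so any two values of $\tilde M$ differ by at most 4. Each new phase lowers $\tilde M(\theta_0)$ by more than $\rho^4/10$. There are thus $O(\rho^{-4})$ phases and $O(H\rho^{-5})$ rounds. Each round uses $2D=e^{2\sigma}\operatorname{poly}(K/\delta)$ queries, which gives the stated bound.

**Sampling errors.** Condition on the history before a round. Let $X_t$ be uniform on $\mathcal A^t$, and put $\pi=\max_{0\le t\le T}\Pr[X_t\text{ is low}]$.

If $\pi>\gamma/1000$, each triple produces a low list with probability at least $\gamma/(1000T)\ge\gamma^2/1000$. The round then finds no low list with probability at most $e^{-H}$.

Since $|Y|\le4$, the estimate (5) is bounded by $5R$ in absolute value. By Hoeffding's inequality and a union bound, all the averages are within $\gamma/5$ of their scores, except with probability $2e^{-H}$.

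For large $C_0$, with probability at least $9/10$ neither failure occurs in any round. We assume this from now on. Any round that reaches the removal step then has $\pi\le\gamma/1000$.

**Each round removes many candidates.** Consider such a round, and let $\Delta=Y(X+V)-Y(X)$. The average over $t$ telescopes. Using (11) for the empty list,
$$\mathbf E\Delta=\frac{\mathbf EY(X_T)-Y(X_0)}{T}\ge-\frac\gamma{10}-4\pi-\frac\gamma{50}.$$
By Lemma 5, $\Delta+\gamma\le5\gamma/\rho$ when $X$ is not low. In all cases $\Delta+\gamma\le9$. Lemma 6 therefore gives
$$\mathbf Es(V)=\mathbf E\Delta-\mathbf E\big[(\Delta+\gamma)\mathbb 1\{V\text{ exposed}\}\big]\ge\mathbf E\Delta-\frac\gamma8-9\pi\ge-0.3\gamma .$$
Lemma 5 also gives $s(v)\le4.5\gamma/\rho+8\pi\le5\gamma/\rho$ for every $v$. It follows that at least a fraction $\rho/30$ of $\mathcal A$ has $s(v)>-\gamma/2$, and all these candidates are removed. Since $|\mathcal A|\le e^H$ initially, the phase that returns a model ends with $\mathcal A$ empty.

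**A descent candidate survives.** Suppose $P(\theta_0)>\delta$, and take $v^*$ from Lemma 5. Whenever $X$ is not low, the quantity averaged in $s(v^*)$ is at most $-\gamma$, whether or not $v^*$ is exposed. Thus
$$s(v^*)\le-\gamma+9\pi\le-0.99\gamma.$$
Its estimate is below $-3\gamma/4$, so $v^*$ is never removed. Such a phase cannot end with $\mathcal A$ empty. The returned model therefore has $P\le\delta$. ∎

### A.9 Proof of Lemma 9

Let $r^2=\bar\epsilon/\sqrt K$ and $\zeta\sim\mathcal N(0,I_K)$. The estimate $\hat g$ averages $m$ independent copies of
$$G=r^{-1}\big[(\psi+\epsilon)(u+r\zeta)-(\psi+\epsilon)(u)\big]\zeta .$$
Gaussian integration by parts gives
$$\mathbf EG=\mathbf E\nabla\psi(u+r\zeta)+r^{-1}\mathbf E[\epsilon(u+r\zeta)\zeta].$$
The first term is within $r\sqrt K$ of $g=\nabla\psi(u)$. The second has norm at most $\bar\epsilon/r$, as one sees by taking its inner product with any unit vector. Also, $\mathbf E\|G\|^2=O(K^2)$. Hence
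$$\mathbf E\|\hat g-g\|^2=O(\sqrt K\bar\epsilon+K^2/m).$$

Let $\hat u=\Pi_{\mathcal U}(u-\hat g)$. The next model $\theta'$ satisfies $\ell(\theta')\le\hat u$. Monotonicity, smoothness and the projection inequality give
$$\psi(\ell(\theta'))\le\psi(\hat u)\le\psi(u)-\tfrac14\|\hat u-u\|^2+\|\hat g-g\|^2 .$$
Projections are non-expansive, so the current iterate has $P\le\|\hat u-u\|+\|\hat g-g\|$. Summing over the $I$ steps, and using that $\psi$ varies by at most 2 on $B_+$, proves the lemma. ∎
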